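# Influence Sub-sampling without Matrix Inversion: The Exact Asymptotic Trade-off between Passes, Sketch Width and Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling in proportion to influence minimizes the first-order variance of a Poisson subsample, but the sampling probabilities involve an inverse matrix. We determine how much of this optimality survives when the inverse is replaced by matrix–vector products. Consider least squares with $d$ predictors and a Gram matrix with spectrum in $[1,\kappa]$. The sampler knows every residual and gradient, and otherwise sees the design matrix through $k$ adaptive passes of $b$ products from each side. Fix $\kappa$, $k$ and $j$, and let $d\to\infty$ with $d^{1-1/j}\ll b\ll d^{1-1/(j+1)}$. We prove that the best worst-case ratio of its first-order prediction variance to the optimal one tends to
$$\frac1{1-q^{2kj+2}},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
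The lower bound holds for all randomized adaptive samplers with this access. We also find the limits for coefficient error and for M-estimators accessed through Hessian–vector products.

## 1 Introduction

A large data set is often replaced by a weighted subsample before a model is fitted. Ting and Brochu [1] showed that, among Poisson designs, the asymptotic variance is smallest when each point is kept with probability proportional to the norm of its influence function. The influence is a gradient multiplied by an inverse Hessian, so the optimal design can cost as much as the fit it was meant to avoid.

They suggest replacing the matrix by its diagonal or by a sketch. They also report a data set on which an approximate inverse did worse than using the residuals alone. Their theorem assumes a consistent estimate of the influence, and so does not say what these shortcuts lose.

We find the smallest possible loss for shortcuts built from matrix–vector products, with the condition number and the number of passes fixed and the dimension large. The formula in the abstract has three consequences for worst-case variance in this regime.

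- **Width helps only in steps.** One jump occurs at each of $d^{1/2},d^{2/3},d^{3/4},\dots$. A sketch of width $d^{0.49}$ is worth no more than one of width $\log\log d$.
- **Passes and steps multiply.** One pass of width $d^{0.7}$ is worth exactly three passes of width $\log d$.
- **Full optimality needs nearly linear width.** With a fixed positive number of passes, the optimal variance is attainable in the limit if and only if $b=d^{1-o(1)}$. This still allows sketches of rank $o(d)$.

The design that attains the bound estimates a polynomial of degree $kj$ in the Gram matrix. The main work is to show that no adaptive strategy can do better.

### 1.1 Related work

Gradient-based sampling [2] and the cheaper of the two designs in [3] avoid the inverse by omitting it. A general account of design criteria is given in [4]. Fast leverage score algorithms [5] use sketches with at least $d$ rows. Iterative computation of influences is analyzed in [6]. Hu et al. [7] show that Gaussian projection followed by inversion needs a width of the order of the effective dimension. That lower bound concerns one estimator, whereas ours covers every use of the products.

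Products of independent sketches, and thresholds of the form $d^{1-1/j}$, appear in the work of Li, Nguyen and Woodruff on Schatten norms [8]. Kong and Valiant [9] combine such products with polynomial approximation to estimate explained variance from $o(d)$ samples. Our upper bound adapts their idea to Krylov blocks. Their results concern non-adaptive observations.

Lower bounds for adaptive products, such as [10, 11], count the total number of queries. Planted matrices with Gaussian noise are used in [12, 13] to bound the queries or rounds needed to recover a planted vector. We use instances of this kind, built from the classical correspondence between moments and tridiagonal matrices [14]. Gaussian interpolation followed by integration by parts is borrowed from Bansal and Sinha's lower bound for Forrelation [15], and bounded adaptivity in that setting is studied in [16]. To our knowledge, the exact joint dependence on passes and width is new, as is the bound on adaptive queries (Lemma 2) that yields it.

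## 2 Influence functions and variance inflation

### 2.1 Least squares influence

Let $X\in\mathbb R^{n\times d}$ have rows $x_i$, and suppose that $\Sigma=X^TX$ satisfies $I\preceq\Sigma\preceq\kappa I$ for a known $\kappa>1$. Let $r_i$ be the least squares residuals, and call $g_i=r_ix_i$ the gradients. We assume that they are not all zero. The influence of point $i$ is $\psi_i=\Sigma^{-1}g_i$. Its size is
$$a_i=(g_i^T\Sigma^{-s}g_i)^{1/2},\qquad s\in\{1,2\}.$$
For $s=2$ this is the influence on the coefficients. For $s=1$ it is the influence on the predictions, which equals $|r_i|$ times the root leverage.

### 2.2 Variance inflation

A design is a probability vector $p$. Point $i$ is kept independently with probability $mp_i$ and weighted by the reciprocal. The linearized mean squared error is $m^{-1}\sum_i a_i^2/p_i-\sum_i a_i^2$. Its first term is, up to normalization, the criterion of [1].

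We consider small sampling fractions, for which that term dominates and the constraint $mp_i\le1$ is inactive. The optimum is then $p_i\propto a_i$, and the *inflation* of a design is
$$\mathcal I(p)=\frac{\sum_i a_i^2/p_i}{(\sum_i a_i)^2}\ge1 .$$
Points with $a_i=0$ are omitted from the sums.

If $p_i\propto a_i\xi_i$ and $w_i=a_i/\sum_l a_l$, then
$$\mathcal I(p)=\Big(\sum_i w_i\xi_i\Big)\Big(\sum_i w_i/\xi_i\Big).\tag{1}$$
When all $\xi_i\in[1,\rho]$, this is at most $(1+\rho)^2/(4\rho)$. This is Kantorovich's inequality, and it follows from $\xi+\rho/\xi\le1+\rho$ and the AM–GM inequality.

## 3 Sampling design from sketches

### 3.1 Access to the data

A *$(k,b)$-sampler* is given all residuals and gradients, as if it had a perfect pilot estimate. It then makes $k$ passes. In each it chooses $V\in\mathbb R^{d\times b}$ and $U\in\mathbb R^{n\times b}$ and receives $XV$ and $X^TU$ exactly. Finally it outputs $p$. Its choices are arbitrary measurable functions of what it has seen and of a random seed.

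This includes random projections with $b$ rows, reading $b$ rows or columns, and block Krylov methods. It does not include nonlinear streaming summaries such as Frequent Directions. For $1\le b\le d$ define
$$R_s(k,b,d)=\inf_{\text{samplers}}\ \sup_{n,X,y}\ \mathbb E\,\mathcal I(p),$$
where the supremum is over the data sets of Section 2.1.

### 3.2 Optimal design

For an integer $D\ge0$, let $\rho=\rho_s(D)$ be the smallest positive number for which some polynomial $f$ of degree at most $D$ satisfies
$$1\le t^sf(t)\le\rho^2\qquad(1\le t\le\kappa).\tag{2}$$
Put
$$K_s(D)=\frac{(1+\rho)^2}{4\rho}.$$
By (1), the design $p_i\propto(g_i^Tf(\Sigma)g_i)^{1/2}$ has inflation at most $K_s(D)$. We approximate this design for $D=kj$.

### 3.3 Computing the scores

One pass multiplies $b$ vectors by
$$M=\begin{pmatrix}0&X^T\\X&0\end{pmatrix}.$$
Let $b'=\lfloor b/j\rfloor$, and draw independent standard Gaussian matrices $G_1,\dots,G_j\in\mathbb R^{(d+n)\times b'}$. Use the passes to compute $M^\ell G_i$ for all $\ell\le k$. Write $S_i=G_iG_i^T/b'$.

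For $1\le e\le kj$, put $h=\lceil e/k\rceil$. Since $h+1\le2e\le2kh$, we can write $2e=\ell_0+\dots+\ell_h$ in positive integers, with $\ell_0,\ell_h\le k$ and the others at most $2k$. For a unit vector $u\in\mathbb R^d$, put $\bar u=(u,0)$ and estimate $u^T\Sigma^eu$ by
$$\bar u^TM^{\ell_0}S_1M^{\ell_1}S_2\cdots S_hM^{\ell_h}\bar u.\tag{3}$$
Each inner factor $G_i^TM^{\ell_i}G_{i+1}$ is a product of two stored blocks, so no further access to $X$ is needed.

Combining these estimates at $u_i=g_i/\|g_i\|$ gives an estimate $\hat f_i$ of $u_i^Tf(\Sigma)u_i$. For fixed $k$ and $j$, the total cost is $O(ndb)$.

### 3.4 Regularization

Clip $\hat f_i$ to $f([1,\kappa])$, which is a compact interval of positive numbers, and set
$$p_i\propto\|g_i\|\,\hat f_i^{1/2}.\tag{4}$$
A floor on the probabilities, as in [1], can be added by mixing in a fraction $\epsilon$ of the uniform design. This multiplies the inflation by at most $1/(1-\epsilon)$.

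## 4 Examples

Let $\epsilon_D\in(0,1)$ be the error of the best uniform approximation to $1$ on $[1,\kappa]$ by functions $t^sf(t)$ with $\deg f\le D$. Rescaling $f$ shows that
$$\rho^2=\frac{1+\epsilon_D}{1-\epsilon_D}.\tag{5}$$

### 4.1 Gradient-based sampling

For $D=0$ the design is $p_i\propto\|g_i\|$, and $\rho=\kappa^{s/2}$. For large $\kappa$, the value $K_s(0)$ is about $\kappa/4$ for coefficients and $\sqrt\kappa/4$ for predictions.

### 4.2 Influence on predictions

For $s=1$, the function $1-tf(t)$ ranges over the polynomials of degree at most $D+1$ that equal $1$ at zero. The Chebyshev polynomial is extremal, which gives $\epsilon_D=2q^{D+1}/(1+q^{2D+2})$. Hence
$$\rho_1(D)=\frac{1+q^{D+1}}{1-q^{D+1}},\qquad K_1(D)=\frac1{1-q^{2D+2}}.$$

For $D=1$ the polynomial is proportional to $\kappa+1-t$. With one normalized Gaussian sketch $SX$, the squared score before clipping is therefore proportional to
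$$r_i^2\big((\kappa+1)\|x_i\|^2-\|SXx_i\|^2\big).$$

For $\kappa=10^4$ we have $K_1(0)=25.50$, and the values of $K_1(kj)$ are as follows.

| Passes | $1\ll b\ll d^{1/2}$ | $d^{1/2}\ll b\ll d^{2/3}$ | $d^{2/3}\ll b\ll d^{3/4}$ |
|---|---|---|---|
| 1 | 13.01 | 8.84 | 6.76 |
| 2 | 8.84 | 5.52 | 4.09 |
| 4 | 5.52 | 3.31 | 2.47 |

## 5 Error analysis

**Theorem 1.** Fix $\kappa>1$, $s\in\{1,2\}$, and integers $k\ge0$ and $j\ge1$. Let $d\to\infty$ and $b=b(d)$.

(a) If $b/d^{1-1/j}\to\infty$, then $\limsup R_s(k,b,d)\le K_s(kj)$, and design (4) achieves this bound.

(b) If $b/d^{1-1/(j+1)}\to0$, then $\liminf R_s(k,b,d)\ge K_s(kj)$.

**Corollary.** For fixed $\kappa>1$ and $k\ge1$, we have $R_s(k,b,d)\to1$ if and only if $\log b/\log d\to1$.

For a smooth M-estimator, let $g_i$ be the negative gradients at the minimizer and $\Sigma$ the Hessian of the total loss, with $I\preceq\Sigma\preceq\kappa I$. Define $a_i$ and $\mathcal I$ as before. A *Hessian sampler* sees all gradients and the diagonal of $\Sigma$, and makes $k$ adaptive rounds of $b$ products $\Sigma v$.

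**Theorem 2.** Under the assumptions of Theorem 1, both bounds hold for the minimax inflation of Hessian samplers, with $K_s(2kj)$ in place of $K_s(kj)$.

The case $k=0$ shows that, in the worst case and for large $d$, no use of the Jacobi preconditioner improves on gradient-based sampling.

For the lower bound, each gradient starts a hidden chain of random vectors, and the far end of the chain determines whether its influence is large or small. Integration by parts shows that detecting the far end requires information about a product of more than $2kj$ copies of a noise matrix. In $k$ rounds, one query can be extended to cover only $2k$ consecutive factors, and each separately started stretch costs a factor of order $b/d$. At least $j+1$ stretches are needed, so the squared signal is of order $d(b/d)^{j+1}$. The appendix gives the proofs.

## 6 Conclusion

Under matrix–vector access, the gap between gradient-based and influence-based sampling closes along an explicit staircase indexed by the single integer $kj$. A non-adaptive choice of Gaussian starting blocks already attains every step.

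The result concerns the worst case of the first-order variance, with $k$ and $\kappa$ fixed. It does not determine the limit when $b$ is of exactly the order of a threshold, or when $k$ and $\kappa$ grow with $d$. Whether nonlinear summaries of comparable size can do better remains open.

## References

1. D. Ting, E. Brochu. Optimal sub-sampling with influence functions. arXiv:1709.01716, 2017.
2. R. Zhu. Gradient-based sampling: an adaptive importance sampling for least-squares. *NeurIPS*, 2016.
3. H. Wang, R. Zhu, P. Ma. Optimal subsampling for large sample logistic regression. *JASA*, 2018.
4. H. Imberg, M. Axelson-Fisk, J. Jonasson. Optimal subsampling designs. arXiv:2304.03019, 2023.
5. P. Drineas, M. Magdon-Ismail, M. Mahoney, D. Woodruff. Fast approximation of matrix coherence and statistical leverage. *JMLR*, 2012.
6. J. Fisher, L. Liu, K. Pillutla, Y. Choi, Z. Harchaoui. Statistical and computational guarantees for influence diagnostics. arXiv:2212.04014, 2022.
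7. P. Hu, Y. Hu, J. W. Ma, H. Zhao. A unified theory of random projection for influence functions. arXiv:2602.10449, 2026.
8. Y. Li, H. Nguyen, D. Woodruff. On sketching matrix norms and the top singular vector. *SODA*, 2014.
9. W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
10. M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
11. S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.
12. M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
13. P. Kacham, D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. *NeurIPS*, 2023.
14. G. Golub, G. Meurant. *Matrices, Moments and Quadrature with Applications*. Princeton, 2010.
15. N. Bansal, M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. *STOC*, 2021.
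16. U. Girish, M. Sinha, A. Tal, K. Wu. The power of adaptivity in quantum query algorithms. *STOC*, 2024.
17. E. W. Cheney. *Introduction to Approximation Theory*. McGraw-Hill, 1966.
18. S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.
19. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*, 2001.

## Appendix A. Proofs

Constants may depend on the fixed parameters, but never on $n$, $d$ or $b$.

### A.1 Proof of Theorem 1(a)

Put $E_i=S_i-I$. For a fixed matrix $B$ and vector $x$, Gaussian fourth moments give
$$\mathbb E\|BE_ix\|^2=\frac{\|B\|_F^2\|x\|^2+\|Bx\|^2}{b'}\le\frac{\operatorname{rank}B+1}{b'}\|B\|_{\rm op}^2\|x\|^2.$$

Expand (3) in the $E_i$. The constant term is $u^T\Sigma^eu$. Every other term has the form $\bar u^TB_0E_{i_1}B_1\cdots E_{i_w}B_w\bar u$, where $1\le w\le j$ and the $B$'s are positive powers of $M$. These powers have rank at most $2d$, and $\bar u^TB_0$ has rank at most one. Integrating out the independent $E_i$ from left to right bounds the second moment of the term by
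$$\kappa^{2e}\,\frac2{b'}\Big(\frac{2d+1}{b'}\Big)^{w-1}\le C\frac{d^{j-1}}{b^j}.$$
So $\hat f_i$ has mean squared error $O(d^{j-1}/b^j)$, and clipping does not increase it.

In (1), design (4) has $\xi_i=\|g_i\|\hat f_i^{1/2}/a_i$. These numbers are bounded above and below by positive constants. Each is within $O((d^{j-1}/b^j)^{1/2})$ in $L^1$ of its ideal value, which lies in $[1,\rho]$. Since the $w_i$ sum to one,
$$\mathbb E\,\mathcal I(p)\le K_s(kj)+C(d^{j-1}/b^j)^{1/2}$$
for every data set. ∎

### A.2 Two tridiagonal matrices

**Lemma 1.** Let $D\ge0$, $L=D+2$ and $\rho=\rho_s(D)$. There are symmetric tridiagonal matrices $J^+,J^-$, indexed by $0,\dots,L$, such that:

1. $I\preceq(J^\pm)^2\preceq\kappa I$;
2. $J^+_{uv}=J^-_{uv}$ whenever $u+v<2D$;
3. the numbers $\lambda_\pm=\big(((J^\pm)^{-2s})_{00}\big)^{1/2}$ satisfy $\lambda_+=\rho\lambda_-$.

*Proof.* The functions $t^s,\dots,t^{s+D}$ form a Haar system on $[1,\kappa]$. By the alternation theorem [17], the error of the best approximation to $1$ attains its maximum modulus with alternating signs at $D+2$ points. By (5), there are thus points $t_0<\dots<t_{D+1}$ at which the optimal $t^sf(t)$ in (2) alternates between $1$ and $\rho^2$.

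The divided difference weights $\prod_{l\ne i}(t_i-t_l)^{-1}$ alternate in sign and annihilate polynomials of degree at most $D$. After a common normalization, their absolute values define probability measures $\mu_+$ on the points where $t^sf=1$ and $\mu_-$ on the others. These have equal moments up to order $D$, so
$$\int t^{-s}d\mu_+=\int f\,d\mu_+=\int f\,d\mu_-=\rho^2\int t^{-s}d\mu_-.$$

Let $\tilde\mu_\pm$ be the law of $\sqrt t$ times an independent fair sign, for $t\sim\mu_\pm$. Each has between $D+1$ and $D+3$ atoms, and their moments agree up to order $2D$. Hence their orthonormal polynomials $\varphi_0,\dots,\varphi_D$ coincide.

Let $J^\pm$ represent multiplication by the variable on $L^2(\tilde\mu_\pm)$ in the basis of orthonormal polynomials, padded with an identity block to size $L+1$. It is tridiagonal, and properties 1 and 3 follow from the spectral theorem. If $|u-v|\le1$ and $u+v<2D$, then $u,v\le D$ and $t\varphi_u\varphi_v$ has degree at most $2D$. This gives property 2. ∎

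### A.3 What adaptive products reveal about a Gaussian matrix

In this subsection, norms of matrices and tensors are Euclidean. Put $\tau=2/d$. Let $W$ be a centered Gaussian with covariance $\tau\,\mathrm{Id}$ on the space $\mathbb S$ of symmetric $d\times d$ matrices. Its off-diagonal entries have variance $1/d$.

Let $G$ be any centered Gaussian matrix with covariance $\tau\Pi$, where $\Pi$ is an orthogonal projection on $\mathbb R^{d\times d}$. Its Wick powers are the symmetric tensors $G^{(\ell)}$ defined by
$$\exp\big(\langle Y,G\rangle-\tfrac\tau2\|\Pi Y\|^2\big)=\sum_{\ell\ge0}\frac{\langle Y^{\otimes\ell},G^{(\ell)}\rangle}{\ell!}.\tag{6}$$
The Wiener chaos isometry [18] gives, for every fixed tensor $\Theta$,
$$\mathbb E\|\langle\Theta,G^{(\ell)}\rangle\|^2\le\ell!\,\tau^\ell\|\Pi^{\otimes\ell}\Theta\|^2.\tag{7}$$
Here $\Theta$ may have additional indices that are not contracted.

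A $k$-round query procedure produces nested orthogonal projections $P_1\preceq\dots\preceq P_k$ of $\mathbb R^d$, onto the spans of the queries made so far. Each $P_h$ is measurable with respect to $\mathcal F_{h-1}=\sigma(WP_1,\dots,WP_{h-1})$.

Let $\operatorname{mul}$ be the linear map $A_1\otimes\dots\otimes A_\ell\mapsto A_1\cdots A_\ell$, and put
$$T_h^{(\ell)}=\mathbb E[W^{(\ell)}\mid\mathcal F_h],\qquad\Lambda_\ell=\operatorname{mul}T_k^{(\ell)}.$$

**Lemma 2.** Let $x,x'$ be fixed unit vectors and $\beta,\omega\in(0,1]$. Suppose that always $\operatorname{rank}P_k\le\beta d$ and $\|P_kx\|^2,\|P_kx'\|^2\le\omega$. For $k,\ell\ge1$,
$$\mathbb E(x^T\Lambda_\ell x')^2\le\frac Cd\max\{\beta^c\omega^{c'}:c\ge0,\ 0\le c'\le2,\ k(2c+c')\ge\ell\},\tag{8}$$
$$\mathbb E(\operatorname{tr}\Lambda_\ell)^2\le C\beta.\tag{9}$$
Here $c,c'$ are integers and $C=C(k,\ell)$.

*Proof.* **One round.** Let $\Pi_h$ project onto $\{A\in\mathbb S:P_h^\perp AP_h^\perp=0\}$, with $\Pi_0=0$. Given $P_h$, observing $WP_h$ is the same as observing $\Pi_hW$. Orthogonal components of an isotropic Gaussian are independent, so induction on $h$ gives two facts:

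- Given $\mathcal F_h$, the matrix $W-\Pi_hW$ is centered Gaussian with covariance $\tau(\mathrm{Id}-\Pi_h)$ on $\mathbb S$.
- Given $\mathcal F_{h-1}$, the increment $W_h=(\Pi_h-\Pi_{h-1})W$ is centered Gaussian with covariance $\tau(\Pi_h-\Pi_{h-1})$.

The conditional expectation of the generating function (6) of $W$, given $\mathcal F_h$, is therefore $\exp(\langle Y,\Pi_hW\rangle-\frac\tau2\|\Pi_hY\|^2)$. This factors over the rounds. Comparing terms of degree $\ell$,
$$T_h^{(\ell)}=\sum_{S\subseteq\{1,\dots,\ell\}}T_{h-1}^{(\ell-|S|)}\otimes W_h^{(|S|)},\tag{10}$$
where the second factor occupies the positions in $S$. Also, as operators on $\mathbb R^d\otimes\mathbb R^d$,
$$\Pi_h-\Pi_{h-1}\preceq\mathrm{Id}-P_h^\perp\otimes P_h^\perp\preceq P_h\otimes I+I\otimes P_h.\tag{11}$$

**A stronger claim.** A *string* is a path with $a\ge0$ edges. Each of its two ends is either free or tied to one of $x,x'$. A string with no edges may have at most one tied end.

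A *diagram* $\Gamma$ is a list of strings with $\ell$ edges in total. It acts linearly on $\ell$-fold tensors of matrices as follows. Place one factor on each edge and multiply along each string, with the empty product equal to $I$. Contract tied ends with their vectors, and take the tensor product over the strings.

Give a string with $a$ edges and $\nu$ tied ends the weight
$$w_h=d^{1-\nu}\max\{\beta^c\omega^{c'}:c\ge0,\ 0\le c'\le\nu,\ h(2c+c')\ge a\},$$
where the maximum of the empty set is zero. We claim that every diagram satisfies
$$\mathbb E\|\Gamma T_h^{(\ell)}\|^2\le C(h,\ell)\prod_{\text{strings}}w_h.\tag{12}$$
A single string with both ends tied then gives (8).

For $h=0$, the left side vanishes unless $\ell=0$. In that case each string contributes $\|I\|^2=d$ or the squared norm of a unit vector, as required.

**Induction step.** By the triangle inequality, it suffices to bound the contribution of one set $S$ in (10). Delete the edges in $S$. This cuts the strings into *pieces*, and each deletion creates two free ends. The coefficient of $W_h^{(|S|)}$ is the diagram of pieces applied to $T_{h-1}^{(\ell-|S|)}$.

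Condition on $\mathcal F_{h-1}$ and apply (7) and (11). The result is at most $|S|!\,\tau^{|S|}$ times a sum of $2^{|S|}$ squared norms. In each of them, every deleted edge *marks* one of the two ends it created, and $P_h$ is applied to the coefficient tensor at the marked ends. Fix one marking. We assign a pair $(c,c')$ to each piece.

Pieces without edges factor out of the tensor, and there are three kinds.

- An unmarked one contributes $d^{1-\nu}$. Assign $(0,0)$.
- A marked one with no tied end contributes $\|P_h\|^2\le\beta d$. Assign $(1,0)$.
- A marked one with a tied end contributes at most $\omega$. Assign $(0,1)$.

On the remaining pieces, drop the projections, which can only increase the norm. Then apply (12) at time $h-1$ to the diagram formed by these pieces. If one of them has weight zero, the term vanishes. Otherwise assign to each the pair that attains its weight. For a piece with $a\ge1$ edges, this pair satisfies $(h-1)(2c+c')\ge a$.

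The term is now at most
$$C\tau^{|S|}\prod_{\text{pieces}}d^{1-\nu}\beta^c\omega^{c'}.\tag{13}$$

Every piece carries at most $2c+c'$ marks. Indeed, a marked piece with no tied end has $c\ge1$ and at most two marks. A marked piece with one tied end has $2c+c'\ge1$ and exactly one mark. A piece with two tied ends has none. So for every piece,
$$\text{edges}+\text{marks}\le h(2c+c').$$

Summing over the pieces of one original string, the left side becomes its number of edges. The sum of their pairs is therefore admissible in the definition of its weight $w_h$. Each deletion adds one piece, hence one factor $d$ in (13), and $\tau=2/d$ cancels it. This proves (12).

**The trace.** Since $T_0^{(\ell)}=0$, summing (10) over rounds expresses $\operatorname{tr}\Lambda_\ell$ through terms with $S\ne\emptyset$. Deleting these edges from a cycle leaves $|S|$ pieces, none with a tied end. Bound (13) applies, and its powers of $d$ cancel. At least one piece is marked and so has $c\ge1$. This gives (9). ∎

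### A.4 One hidden chain

Take $k\ge1$, $D=kj$, and $J^\pm$ from Lemma 1. Let $z_0$ be a fixed unit vector. Let $z_1,\dots,z_L\sim N(0,I/d)$ be independent of each other and of $W$, and put $Z=[z_0,\dots,z_L]$. For fixed $B_0\in\mathbb S$ and $\delta>0$, set
$$A_\pm=B_0+Z(J^\pm-I)Z^T+\delta W.$$

**Lemma 3.** Let $\phi:\mathbb S\to[0,1]$ be computed by a deterministic procedure with $k$ rounds of matrix–vector products. Suppose that on every input $\operatorname{rank}P_k\le\beta d$ and $\|P_kz_0\|^2\le\omega$, where $0<\beta\le\omega\le1$. Then
$$|\mathbb E\phi(A_+)-\mathbb E\phi(A_-)|\le C\big(\sqrt\beta+\sqrt{d\,\omega^{j+1}}\big),$$
where $C$ depends only on $k,j,\kappa,\delta$.

*Proof.* The function $F(B)=\mathbb E\phi(B+\delta W)$ on $\mathbb S$ is smooth, with bounded derivatives of every order. Put $F_\ell=\operatorname{mul}\nabla^\ell F$, which is a symmetric matrix. Differentiating the Gaussian density and using (6) gives
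$$\nabla^\ell F(B)=(\delta\tau)^{-\ell}\,\mathbb E[\phi(B+\delta W)W^{(\ell)}].$$
For fixed $B$, running the procedure on $B+\delta W$ is a query procedure on $W$, and its output is $\mathcal F_k$-measurable. Hence
$$F_\ell(B)=(\delta\tau)^{-\ell}\,\mathbb E[\phi(B+\delta W)\Lambda_\ell].\tag{14}$$

For $\theta\in[0,1]$, let $Q=(1-\theta)J^-+\theta J^+-I$ and $B=B_0+ZQZ^T$. Taking expectations over $Z$, define
$$\mathcal U_\ell(u,v)=\tau^{\ell-1}\mathbb E[z_u^TF_\ell(B)z_v],\qquad\mathcal V_\ell=\tau^\ell\,\mathbb E\operatorname{tr}F_\ell(B).$$
Then
$$\frac{d}{d\theta}\mathbb EF(B)=\sum_{u+v\ge2D}(J^+-J^-)_{uv}\,\mathcal U_1(u,v).\tag{15}$$

For $u\ge1$, the derivative of $B$ in the $i$th coordinate of $z_u$ is $\sum_{u'}Q_{uu'}(e_iz_{u'}^T+z_{u'}e_i^T)$. Consequently
$$\operatorname{div}_{z_u}\big(F_\ell(B)z_v\big)=\mathbf 1_{u=v}\operatorname{tr}F_\ell(B)+2\sum_{u'}Q_{uu'}\,z_{u'}^TF_{\ell+1}(B)z_v.$$
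Gaussian integration by parts in $z_u$ gives
$$\mathcal U_\ell(u,v)=\tfrac12\mathbf 1_{u=v}\mathcal V_\ell+\sum_{u'}Q_{uu'}\,\mathcal U_{\ell+1}(u',v).\tag{16}$$
Since $\mathcal U_\ell$ is symmetric, we may also apply this to $v$ when $v\ge1$.

Starting from (15), apply (16) until $u=v=0$ or $\ell=\ell_*:=2D+2k+1$. This produces a bounded number of terms with bounded coefficients. As $Q$ is tridiagonal, each step lowers $u+v$ by at most one. So $u=v=0$ can occur only when $\ell\ge2D+1$.

We bound the three kinds of terms by conditioning on $Z$ and using (14), Cauchy–Schwarz and Lemma 2.

- By (9), $|\mathcal V_\ell|\le C\sqrt\beta$.
- For $\ell\ge2kj+1$, every admissible pair in (8) has $c+c'\ge j+1$. Hence $|\mathcal U_\ell(0,0)|\le C\sqrt{d\,\omega^{j+1}}$.
- For $\ell=\ell_*$, apply (8) to the normalized vectors $z_u,z_v$ with the trivial overlap bound $1$. Every admissible pair has $c\ge j+1$. Since $\mathbb E\|z_u\|\|z_v\|\le1$, we get $|\mathcal U_{\ell_*}(u,v)|\le C\sqrt{d\,\beta^{j+1}}$.

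Integrating over $\theta$ completes the proof. ∎

### A.5 Proof of Theorem 1(b)

Fix a small $\delta>0$. In this subsection matrix norms are operator norms, and constants in $O(\delta)$ depend only on $k,j,\kappa$. Take $J^\pm$ and $\lambda_\pm$ from Lemma 1 with $D=kj$.

**The data.** Let $N=\lfloor\delta^2d\rfloor$. Draw independent signs $\sigma_1,\dots,\sigma_N$ with $\Pr(\sigma_i=+)=1/(1+\rho)$. Since $\lambda_+=\rho\lambda_-$,
$$\frac{\mathbb E\lambda_\sigma^2}{(\mathbb E\lambda_\sigma)^2}=\frac{(1+\rho)^2}{4\rho}=K_s(D).\tag{17}$$
Let $Z_i$ have first column $e_i$ and $L$ further independent $N(0,I/d)$ columns. Put
$$A=I+\sum_{i\le N}Z_i(J^{\sigma_i}-I)Z_i^T+\delta W,\qquad\mathbf Z=[Z_1,\dots,Z_N].$$

We use two standard facts [19]. First, $\Pr(\|W\|\le3)\to1$. Second, the singular values of an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$ lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$, except with probability $2e^{-t^2/2}$.

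Apply the second fact to the Gaussian columns of $\mathbf Z$ and to their first $N$ rows. Together with the law of large numbers, this gives an event $\mathcal G$ of probability tending to one on which
$$\|W\|\le3,\qquad\|\mathbf Z^T\mathbf Z-I\|=O(\delta),\qquad\sum_i\lambda_{\sigma_i}\le(1+\delta)N\,\mathbb E\lambda_\sigma.$$

On $\mathcal G$, the matrix $\mathbf Z(\mathbf Z^T\mathbf Z)^{-1/2}$ has orthonormal columns and is within $O(\delta)$ of $\mathbf Z$. Substitute it for $\mathbf Z$ in $A$ and remove $\delta W$. The resulting matrix $A_*$ is orthogonally similar to $\bigoplus_iJ^{\sigma_i}\oplus I$, and $\|A^2-A_*^2\|\le C_0\delta$ for a constant $C_0$.

Choose $\alpha,\gamma>0$ so that $t\mapsto\alpha^2t+2\gamma^2$ maps $[1-C_0\delta,\kappa+C_0\delta]$ onto $[1,\kappa]$. With $y_0=e_1+\dots+e_N$, define
$$X=\begin{pmatrix}\alpha A\\\gamma I\\\gamma I\end{pmatrix},\qquad y=\begin{pmatrix}0\\y_0\\-y_0\end{pmatrix}.$$
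Since $X^Ty=0$, the residual vector is $y$, and the nonzero gradients are $\pm\gamma e_i$ for $i\le N$. Neither depends on $A$. Each pass can be simulated by one round of $2b$ products with $A$.

On $\mathcal G$, the matrix $\Sigma=\alpha^2A^2+2\gamma^2I$ has spectrum in $[1,\kappa]$ and is within $O(\delta)$ of $A_*^2$. Both points with gradient $\pm\gamma e_i$ therefore have size $\gamma\lambda_{\sigma_i}(1+O(\delta))$, uniformly in $i$.

**The sampler.** Fix any sampler, extended arbitrarily to inadmissible inputs. Let $\bar p_i$ be the total probability it gives to the $i$th pair of points.

Suppose $k\ge1$. Put $\beta=2kb/d$ and $\omega=2\beta/\delta^3$, so that $\omega\le1$ for large $d$. Let $P_k$ project onto the span of the simulated queries to $A$, and define
$$\phi_i=\frac{\mathbf 1\{\|P_ke_i\|^2\le\omega\}}{N\bar p_i+\delta}\in[0,1/\delta].$$
Since $\sum_i\|P_ke_i\|^2\le\beta d$, at most $\delta^3d/2\le\delta N$ of the indicators vanish. Cauchy–Schwarz gives
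$$\frac1N\sum_i\phi_i\ge\frac{(1-\delta)^2}{1+\delta}.\tag{18}$$

To compute $\phi_i$, run the sampler, but stop and output zero just before any round that would raise the squared overlap with $e_i$ above $\omega$. Condition on the seed and on all chains and signs other than the $i$th. Lemma 3 then applies to $\delta\phi_i$. By hypothesis, $\beta\to0$ and $d\,\omega^{j+1}\to0$ for fixed $\delta$. Hence, uniformly over $i$ and over samplers,
$$\mathbb E[\lambda_{\sigma_i}^2\phi_i]=\mathbb E\lambda_\sigma^2\;\mathbb E\phi_i+o(1).\tag{19}$$
If $k=0$, omit the indicator. Then (18) still holds, and (19) follows from independence.

**The inflation.** Splitting $\bar p_i$ equally within a pair minimizes that pair's contribution. So on $\mathcal G$,
$$\mathcal I(p)\ge(1-O(\delta))\frac{\sum_i\lambda_{\sigma_i}^2/\bar p_i}{(N\,\mathbb E\lambda_\sigma)^2}\ge\frac{1-O(\delta)}{(\mathbb E\lambda_\sigma)^2}\cdot\frac1N\sum_i\lambda_{\sigma_i}^2\phi_i.$$
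The last expression is bounded for fixed $\delta$, so its expectation outside $\mathcal G$ is $o(1)$. The sampler's worst-case expected inflation is at least $\mathbb E[\mathcal I(p)\mathbf 1_{\mathcal G}]$. By (17)–(19), this is at least $(1-O(\delta))K_s(D)-o(1)$. Let $d\to\infty$ and then $\delta\to0$. ∎

### A.6 Proofs of the corollary and Theorem 2

We have $K_s(D)>1$ for every $D$, and $K_s(D)\to1$ by the Weierstrass theorem. If $\log b/\log d\to1$, part (a) applies for every $j$, so $R_s\to1$. Otherwise $b\le d^{1-\epsilon}$ along a subsequence for some $\epsilon>0$. Part (b) applies along that subsequence for a large fixed $j$, so $R_s\not\to1$. This proves the corollary.

For the upper bound in Theorem 2, use (3) with $\Sigma$ in place of $M$, with $u$ in place of $\bar u$, and with $j$ Gaussian blocks in $\mathbb R^{d\times b'}$. Allow zero exponents. The exponents can then sum to any $e\le2kj$. All matrices have rank at most $d$, so the proof in A.1 applies.

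For the lower bound, take a least squares problem in dimension $\lfloor d/2\rfloor$. With $c=(1+\kappa)/2$, put
$$\tilde\Sigma=\begin{pmatrix}cI&\Sigma-cI\\\Sigma-cI&cI\end{pmatrix},\qquad\tilde g_i=\frac1{\sqrt2}\begin{pmatrix}g_i\\g_i\end{pmatrix}.$$
If $d$ is odd, append a diagonal entry $c$ and a zero coordinate. These are the Hessian and negative gradients, at the minimizer $0$, of the losses $\theta^T\tilde\Sigma\theta/(2n)-\tilde g_i^T\theta$.

The diagonal of $\tilde\Sigma$ is constant. Each eigenvalue $t$ of $\Sigma$ gives eigenvalues $t$ and $1+\kappa-t$, so the spectrum lies in $[1,\kappa]$. Since $\tilde\Sigma(v,v)=(\Sigma v,\Sigma v)$, the sizes $a_i$ are unchanged.

One round of $b$ products with $\tilde\Sigma$ can be simulated by two passes of width $2b$. Every Hessian sampler thus yields a $(2k,2b)$-sampler for the least squares problem with the same inflation, and Theorem 1(b) applies. ∎
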